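# THE SHARP DATA-DEPENDENT REGRET OF PRECONDITIONED ACCELERATED SGD WITH A CONVERGENT LAST ITERATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known regret bound for preconditioned accelerated stochastic gradient descent (PA-SGD) is at best of order $\sqrt T$. It assumes bounded iterates and geometrically vanishing momentum, and it controls only the average cost. We choose the preconditioner and the momentum of the same recursion from the observed gradients, and remove both assumptions. On every sequence of convex costs the regret is $O(\sqrt{V\log(eT/V)}+\log(eT))$, where $\sqrt V\le\sqrt T$ is the normalized regret bound of diagonal AdaGrad. On stochastic problems the last iterate of the same method has error $O(T^{-1/2})$, and $O(T^{-2}+\sigma T^{-1/2})$ if the objective is smooth. A matching lower bound shows that, in dimension at least of order $\log T$, no first order method with an $O(T^{-1/2})$ last iterate has a smaller order of regret for any $V\in[1,T]$.

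## 1 INTRODUCTION

Stochastic gradient methods are commonly sped up by per-feature scaling and by momentum, and the two devices are justified by different guarantees. Scaling gives regret bounds that shrink when the gradients are small or sparse. Momentum gives fast convergence of the current iterate. The PA-SGD method [1] uses both. Its main result, Theorem 4 of [1], is the regret bound $O(T^c+T^{1-c})$ for step sizes $\alpha_0t^{-c}$. It requires geometrically decaying momentum, a bounded and monotone preconditioner, and bounded iterates. That bound displays the benefit of neither device.

Here we determine how far the two benefits can be combined. Let $C_g$ bound the entries of the gradients $g_t\in\mathbb R^d$, let $C_\theta$ bound the initial $\ell_\infty$ distance to the solution, and put
$$A=4dC_\theta C_g,\qquad \Gamma_T=\frac1{dC_g}\sum_{i=1}^d\Big(\sum_{t\le T}g_{t,i}^2\Big)^{1/2}\le\sqrt T .$$
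We give an instance of the PA-SGD recursion whose regret is at most an absolute constant times
$$A\Big(\Gamma_T\sqrt{\log(eT/\Gamma_T^2)}+\log(eT)\Big),\tag{1}$$
and whose last iterate converges at the accelerated stochastic rate (Theorem 6). We then show that neither term of (1) can be reduced, even if only the unaccelerated last-iterate rate is required (Theorem 7).

The published results we know treat the two guarantees separately. AdaGrad [2, 3] has regret $O(A\Gamma_T)$. Alacaoglu et al. [5] obtain this order for AdamNC with constant momentum. For AMSGrad [4] they obtain $O(A\Gamma_T\sqrt{\log T})$ plus a term of order $\sqrt T$. These bounds do not control the last iterate, which loses logarithmic factors for standard step sizes, for constant momentum, and for all horizon-free step size schedules [6, 7, 8]. The last iterate of AdaGrad itself is studied in [9, 10].

Adaptive accelerated methods [11, 12, 13, 14] have the optimal stochastic rates. On a bounded domain, however, their query points move by $O(1/t)$ per step, so a late change of cost gives them linear regret. Closest in aim is the work of Cai and Zheng [15], who combine $O(\sqrt T)$ regret with an $O(1/T)$ last iterate in noiseless monotone games. We know of no earlier determination of the data-dependent regret that is compatible with an optimal last iterate.

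Section 2 describes the method and Section 3 proves the upper bounds. Section 4 contains the lower bound, and Section 5 concludes.

## 2 THE ALGORITHM

The PA-SGD recursion of [1] is
$$\theta_{t+1}=\theta_t-\mu_ta_t+(1+\mu_{t+1})a_{t+1},\qquad a_{t+1}=\mu_ta_t-\alpha_tP_tg_t,\tag{2}$$
where $g_t\in\partial f_t(\theta_t)$, each $f_t$ is convex, $P_t$ is diagonal and $\mu_t$ is a scalar.

### 2.1 CONVERGENCE ASSUMPTIONS

The method is given two constants such that
$$\|g_t\|_\infty\le C_g\ \text{ for all }t,\qquad \|\theta_1-\theta^*\|_\infty\le C_\theta .\tag{B1}$$
In [1] the second bound is assumed for every iterate. For the regret we need only (B1).

For the last iterate we also assume that $\theta^*$ minimizes a fixed convex $f:\mathbb R^d\to\mathbb R$ and that
$$\nabla_t:=\mathbb E[g_t\mid\text{past}]\in\partial f(\theta_t).\tag{B2}$$
For acceleration we assume, for all $t,i$, all $x,y\in\mathbb R^d$ and all $p\in\partial f(x)$,
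$$\mathbb E(g_{t,i}-\nabla_{t,i})^2\le\sigma_i^2,\qquad f(y)\le f(x)+p^\top(y-x)+\tfrac12\sum_iL_i(y_i-x_i)^2+\gamma .\tag{B3}$$
Here $L_i>0$, and smooth functions have $\gamma=0$. The tolerance $\gamma\ge0$ follows [16]. The method does not know $T$, $L_i$, $\sigma_i$ or $\gamma$, nor whether (B2) holds.

**Normalization.** Replace $\theta$ by $(\theta-\theta_1)/(4C_\theta)$, divide gradients by $C_g$, and divide costs by $A$. Write $\operatorname{av}$ for the average over the $d$ coordinates, and use the inner product $\langle x,y\rangle=\operatorname{av}x_iy_i$. Then
$$|g_{t,i}|\le1,\qquad\theta^*\in K_0=[-\tfrac14,\tfrac14]^d,\qquad\Gamma_t=\operatorname{av}\Big(\sum_{j\le t}g_{j,i}^2\Big)^{1/2}.$$
We use these units except where $A$ or $C_\theta$ is displayed.

### 2.2 PRECONDITIONER AND MOMENTUM DESIGN

Let $\Pi$ clip to $K=[-\frac12,\frac12]^d$. We use the three-sequence form of Nesterov's method [17]. Starting from $x_1=z_1=0$, with $\tau_t\in(0,1]$ and coordinatewise division, set
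$$\theta_t=(1-\tau_t)x_t+\tau_tz_t,\quad z_{t+1}=\Pi(z_t-g_t/M_t),\quad x_{t+1}=(1-\tau_t)x_t+\tau_tz_{t+1}.\tag{3}$$
All three sequences stay in $K$. We read $0/0$ as $0$, and write
$$\delta_t=z_{t+1}-z_t,\quad e_t=x_t-z_t,\quad \ell_t=\langle g_t,e_t\rangle,\quad o_t=\langle g_{t+1},\delta_t\rangle,\quad W_t=\tfrac{t(t+1)}2 .$$

Scheme (3) is an instance of (2). Take $a_1=0$, $a_{t+1}=x_{t+1}-x_t$ and
$$\mu_{t+1}=\tau_{t+1}(1-\tau_t)/\tau_t,\qquad \alpha_tp_{t,i}=-\tau_t\delta_{t,i}/g_{t,i}\ge0 .$$
Then $\theta_t=x_t+\mu_ta_t$ and $x_{t+1}=\theta_t+\tau_t\delta_t$, which give (2). Clipping only shortens some per-feature steps. We do not require $\mu_t<1$.

It remains to choose $\tau_t$ and $M_t$. Put
$$b_{t,i}=\Big(\sum_{j\le t}j^2g_{j,i}^2\Big)^{1/2},\qquad k_t=\Gamma_{t-1}^2+\log(et)\in[1,2t].$$
Time is divided into consecutive epochs, the first starting at $t=1$. An epoch starting at $t_0$ fixes
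$$k=k_{t_0},\quad\rho=\log\frac{50t_0}k,\quad n=ke^{2\rho},\quad\beta=\frac1{16}\sqrt{\frac\rho k},\quad Z_{t_0}=\frac{k^{5/2}}{2000\,t_0},\quad Z^*=\frac{200n^2}{\sqrt k}.\tag{4}$$
It consists of the steps $t\ge t_0$ with $k_t<2k$ and $t\le n$. It has at most two stages.

**Betting stage.** While $Z_t<Z^*$, use
$$M_{t,i}=\frac{b_{t,i}}{15t},\qquad\tau_t=\frac{t+\beta Z_t}{W_t+\beta Z_t},\qquad Z_{t+1}=Z_t+y_t\ell_t-y_{t-1}o_{t-1},\tag{5}$$
where $y_t=W_t\tau_t-t=\beta Z_t(1-\tau_t)$. The term $y_{t-1}o_{t-1}$ is omitted at $t=t_0$.

**Guarded stage.** This stage starts at the first step $s$ of the epoch with $Z_s\ge Z^*$, if there is one, and lasts to the end of the epoch. Set $N_s=k$ and use
$$M_{t,i}=\Big(k+\sum_{j<t}g_{j,i}^2\Big)^{1/2},\qquad\tau_t=\frac1{N_t},\qquad N_{t+1}=N_t+\bar v_t-\frac{\sqrt k\,\ell_t}{16}+\frac{r_t^2}{256N_t},\tag{6}$$
where
$$r_t^2=\sqrt k\operatorname{av}M_{t,i}e_{t,i}^2,\qquad v_t=\sqrt k\operatorname{av}\frac{g_{t,i}^2}{M_{t,i}}\le1,\qquad\bar v_t=\max\{v_t,k/n\}.$$

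Properties 3 and 4 show that $Z_t>0$ and $N_t\ge1$, so the method is well defined. The point $\theta_t$ depends only on $g_1,\dots,g_{t-1}$. Each step uses one gradient and $O(d)$ operations.

For $Z_t=0$, rule (5) gives Nesterov's coefficient $\mu_{t+1}=(t-1)/(t+2)$. When inertia raises the cost, the wealth $Z_t$ grows exponentially and the inertia is shortened. The accumulated wealth then pays for the harm that the guarded stage may do to the last iterate. The wealth update borrows from Prod and coin betting [18, 19], and steering momentum by a gradient inner product goes back to adaptive restarts [20].

## 3 CONVERGENCE PROPERTIES

Fix $T$. The regret is
$$R(T)=\max_{u\in K_0}\sum_{t\le T}\big(f_t(\theta_t)-f_t(u)\big)\le\max_{u\in K_0}\sum_{t\le T}\langle g_t,\theta_t-u\rangle .$$
Fix also $u\in K_0$. With $\lambda_t=(1-\tau_t)\ell_t$ we have
$$\langle g_t,\theta_t-u\rangle=\langle g_t,z_t-u\rangle+\lambda_t.\tag{7}$$
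As in anytime online-to-batch conversion [11, 13], the last iterate is controlled by
$$J_T=\sum_{t\le T}\big\langle g_t,\ t(\theta_t-u)+W_{t-1}(\theta_t-\theta_{t-1})\big\rangle .$$
Set $o_T=0$, which does not affect the first $T$ steps. Since $\theta_t-\theta_{t-1}=\tau_{t-1}\delta_{t-1}-\tau_te_t$, we get $J_T=\sum_{t\le T}I_t$, where
$$\begin{aligned}I_t&=t\langle g_t,\theta_t-u\rangle-W_{t-1}\tau_t\ell_t+W_t\tau_to_t\\&=t\big(\langle g_t,z_t-u\rangle+o_t\big)-(W_t\tau_t-t)(\ell_t-o_t).\end{aligned}\tag{8}$$
We also use
$$B_t=\operatorname{av}b_{t,i}\le t^{3/2},\qquad q_{t,i}=\Big(\sum_{j=2}^tj^2(g_{j,i}-g_{j-1,i})^2\Big)^{1/2},\qquad Q_t=\operatorname{av}q_{t,i}\le2t^{3/2}.$$

All stages are truncated at $T$. If a stage ends at $m$, then $Z_{m+1},N_{m+1},M_{m+1},r_{m+1}$ denote the values given by that stage's formulas. The letter $C$ denotes absolute constants, and we drop the index $i$ in arguments about one coordinate. With $\Delta b_t=b_t-b_{t-1}$, we often use
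$$\Delta b_t\le t^2g_t^2/b_t\le2\Delta b_t.\tag{9}$$

Proof outline: we show that each epoch has regret $O(\sqrt{k\rho})$ and that these quantities grow geometrically. We then show that $J_T\le92Q_T+1$ for every gradient sequence. Expectations are taken only at the end.

**Lemma 1.** *Let $|z|\le\frac12$, $|u|\le\frac14$ and $M>0$. Let $z'$ be $z-g/M$ clipped to $[-\frac12,\frac12]$, and put $\delta=z'-z$ and $\zeta=|g|-M|\delta|\ge0$. Then*
$$g(z'-u)\le\tfrac M2\big[(z-u)^2-(z'-u)^2-\delta^2\big]-\tfrac\zeta4,\tag{10}$$
$$g(z-u)\le\tfrac M2\big[(z-u)^2-(z'-u)^2\big]+\tfrac{g^2}{2M}.\tag{11}$$

*Proof.* We have $g=-M\delta+\zeta\operatorname{sign}g$. If $\zeta>0$, then $z'=-\frac12\operatorname{sign}g$, so $(z'-u)\operatorname{sign}g\le-\frac14$. Expanding $-M\delta(z'-u)$ gives (10). Adding $-g\delta\le M\delta^2/2+g^2/(2M)$ gives (11). ∎

**Property 2.** *Every epoch satisfies $\rho>3$, $n\ge625k$, $n\ge2t_0$ and $\beta\le\frac18$. Every step $m$ in it satisfies*
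$$\Gamma_m\le(1+\sqrt2)\sqrt k,\qquad\Omega_m:=\operatorname{av}\sum_{t\le m}\frac{\Delta b_{t,i}}t\le17\sqrt{k\rho}.\tag{12}$$
*Sums over the epochs begun by time $T$ satisfy*
$$\sum\sqrt{k\rho}\le C\Big(\Gamma_T\sqrt{\log(eT/\Gamma_T^2)}+\log(eT)\Big),\qquad\sum Z_{t_0}\le\tfrac18B_{T-1}+1.\tag{13}$$

*Proof.* The bounds on $\rho$ and $n$ follow from $k\le2t_0$. The bound on $\beta$ follows from $\rho\le\log(et_0)+3\le4k$. Also $\Gamma_m\le\Gamma_{m-1}+1\le\sqrt{2k}+1$.

To bound $\Omega_m$, split time into blocks $[2^j,2^{j+1})$. In one coordinate, a block contributes at most $2(\sum_{\rm block}g_t^2)^{1/2}\le2\cdot2^{j/2}$. The blocks with $2^j<k$ contribute at most $7\sqrt k$ in total. There are at most $1+\log_2(n/k)\le4\rho$ other blocks. By Cauchy–Schwarz and averaging, they contribute at most $4\sqrt\rho\,\Gamma_m$. This proves (12).

The function $\psi(k,t)=k\log(50t/k)$ increases in $t$, and in $k$ for $k\le2t$. Let the next epoch have parameters $k',t_0'$. If $k'\ge2k$, then $\psi(k',t_0')\ge2k(\rho-\log2)\ge\frac32k\rho$. Otherwise $t_0'>n$, and $\psi(k',t_0')\ge2k\rho$. Hence $\sum\sqrt{k\rho}\le C\sqrt{\psi(k_T,T)}$. The first part of (13) follows from
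$$\psi(k_T,T)\le\psi(\Gamma_T^2,T)+\log(eT)\log(50T).$$

For the second part, group the epochs by the level $j\ge0$ with $2^j\le k<2^{j+1}$. Within a level, each starting time is at least twice the previous one. If $t^{(j)}$ is the first of them, the level contributes at most $2^{7/2}2^{5j/2}/t^{(j)}$ to $\sum k^{5/2}/t_0$.

For levels with $2^j\le2\Gamma_{T-1}^2$ we use $t^{(j)}\ge2^{j-1}$, and obtain a total of at most $100\Gamma_{T-1}^3$. For the other levels $\log(et^{(j)})\ge2^{j-1}$, so their total is at most
$$2^{7/2}\sum_{j\ge0}2^{5j/2}e^{1-2^{j-1}}<400 .$$
Finally, in one coordinate $V_t=\sum_{j\le t}g_j^2\le t$, so
$$b_t^2\ge\sum_{j\le t}V_j^2(V_j-V_{j-1})\ge V_t^3/3.$$
Jensen's inequality gives $\Gamma_t^3\le\sqrt3B_t$. Division by $2000$ completes the proof. ∎

**Property 3.** *In a betting stage $[t_0,m]$ the wealth is positive, and*
$$\sum_{t=t_0}^m\langle g_t,\theta_t-u\rangle\le C\sqrt{k\rho},\qquad\sum_{t=t_0}^my_t(\ell_t-o_t)\ge\tfrac34Z_{m+1}-Z_{t_0}.\tag{14}$$
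*No guarded stage starts before step $4$.*

*Proof.* Let $\chi_t=Z_{t+1}/Z_t-1$. Both $|\ell_t|$ and $|o_{t-1}|$ are at most $\operatorname{av}|g_{t,i}|$, and $0\le y_t\le\beta Z_t$ when $Z_t>0$. Induction gives $0<Z_t\le2Z_{t+1}$ and
$$|\chi_t|\le3\beta\operatorname{av}|g_{t,i}|\le\tfrac38 .$$
Since $Z^*/Z_{t_0}=8000e^{5\rho}$, the last claim follows. The second sum in (14) equals $Z_{m+1}-Z_{t_0}-y_mo_m$, and $|y_mo_m|\le Z_m/8\le Z_{m+1}/4$.

For the first sum, note that $\chi_t\ge\beta\lambda_t-2\beta|o_{t-1}|$, without the last term at $t_0$. Also $\log(1+\chi_t)\ge\chi_t-\chi_t^2$ and $Z_{m+1}\le\frac{11}8Z^*$. Minkowski's inequality gives $\sum_{t\le m}(\operatorname{av}|g_{t,i}|)^2\le\Gamma_m^2$. Therefore
$$\sum_{t=t_0}^m\lambda_t\le\frac{5\rho+\log11000}\beta+9\beta\Gamma_m^2+2\sum_{t=t_0}^{m-1}|o_t|.\tag{15}$$
In one coordinate $|\delta_t|\le\min\{1,15t|g_t|/b_t\}$. By (9),
$$(t+1)|g_{t+1}\delta_t|\le\frac{(t+1)^2g_{t+1}^2}{2b_{t+1}}+\frac{b_{t+1}\delta_t^2}2\le\tfrac32\Delta b_{t+1}+225\Delta b_t .$$
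Thus the last sum in (15) is at most $C\Omega_m$. By (4) and (12), the right side of (15) is at most $C\sqrt{k\rho}$.

Next, $g_t^2/(2M_t)\le15\Delta b_t/t$, and the increments of $b_t/(15t)$ are at most $\Delta b_t/(15t)$. Summing (11) by parts gives $\sum\langle g_t,z_t-u\rangle\le16\Omega_m$. Now apply (7) and (12). ∎

The next proof compares $z_t$ with the moving point $x_t$. Moving comparators are used in a related way in the last-iterate analysis of [21].

**Property 4.** *In a guarded stage $[s,m]$ we have $N_t\ge1$, and*
$$\sum_{t=s}^m\langle g_t,\theta_t-u\rangle\le430\sqrt k,\qquad\sum_{t=s}^mI_t\le\frac{120n^2}{\sqrt k}.\tag{16}$$

*Proof.* Write $\bar\ell_t=\sqrt k\,\ell_t$ and $\bar\lambda_t=\sqrt k\,\lambda_t$. By Cauchy–Schwarz, $|\bar\ell_t|\le r_t\sqrt{v_t}$.

*Step 1: basic estimates.* In each coordinate $M_{t+1}\le\sqrt2M_t$, and
$$2(M_{t+1}-M_t)\le g_t^2/M_t\le(1+\sqrt2)(M_{t+1}-M_t).$$
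By (12), $\sum v_t\le6k$, so $\sum\bar v_t\le7k$. Moreover $\operatorname{av}M_{t,i}\le\frac52\sqrt k$ for $t\le m$, so $r_s^2\le\frac52k$.

We have $e_{t+1}=(1-\tau_t)(x_t-z_{t+1})$. Coordinatewise, $|x_t-z_{t+1}|\le\min\{1,|e_t+g_t/M_t|\}$. Use the second of these bounds with the weight $M_t$ and the first with the weight $M_{t+1}-M_t$. This gives
$$r_{t+1}^2\le(1-\tau_t)^2(r_t^2+2\bar\ell_t+2v_t)\le r_t^2-\tau_tr_t^2+2\bar\lambda_t+2v_t.\tag{17}$$

*Step 2: an invariant.* Put $p_t=r_t/16$. We claim that $N_t\ge\max\{1,p_t\}$. This holds at $s$. If it holds at $t$, then
$$N_{t+1}\ge v_t+N_t-p_t\sqrt{v_t}+p_t^2/N_t\ge v_t+N_t(1-v_t/4)\ge1 .$$
By (17), $p_{t+1}\le p_t+\frac18$, which settles the case $p_t\le\frac12$. If $p_t>\frac12$, then $N_t+p_t^2/N_t\ge2p_t$ gives
$$N_{t+1}\ge p_t+v_t+\tfrac12(1-\sqrt{v_t})\ge p_t+\tfrac7{16}.$$
The claim follows. Together with (6), it also gives $N_{t+1}\le4N_t$.

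*Step 3: regret.* Since $\tau_t|\bar\ell_t|/16\le\tau_tp_t^2+v_t/4$, rule (6) yields
$$N_{t+1}-N_t\le\tfrac54\bar v_t-\tfrac1{16}\bar\lambda_t+\tfrac1{128}\tau_tr_t^2 .$$
For $c\ge\frac1{128}$, adding $c$ times (17) gives
$$(N_{t+1}+cr_{t+1}^2)-(N_t+cr_t^2)\le(\tfrac54+2c)\bar v_t-(\tfrac1{16}-2c)\bar\lambda_t .$$
With $c=\frac1{32}$ we obtain $N_t+r_t^2/32\le11k$ for $s\le t\le m+1$. With $c=\frac1{128}$ we then obtain, on every subinterval of the stage,
$$\sum\bar\lambda_t\le\tfrac{64}3\cdot11k+27\cdot7k\le424k .$$
On the same subinterval, (11) gives $\sum\langle g_t,z_t-u\rangle\le\frac54\sqrt k+3\sqrt k$. So the first bound in (16) holds on every subinterval. Writing the weighted sum as a nonnegative combination of suffix sums, we get
$$\sum_{t=s}^mt\langle g_t,\theta_t-u\rangle\le430n\sqrt k\le n^2/\sqrt k.\tag{18}$$

*Step 4: the other terms of $I_t$.* Let $w=-\tau_t\bar\ell_t/16$. By Step 2, $|w|\le\tau_tp_t\le1$. Hence
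$$N_{t+1}/N_t\ge1+w+w^2+\tau_t\bar v_t\ge e^w(1+\tau_t\bar v_t/e).$$
Put $\phi_t=\log(11k/N_t)\ge0$. Since $16\log(1+x/e)\ge5x$ on $[0,1]$,
$$-\tau_t\bar\ell_t\le16(\phi_t-\phi_{t+1})-5\tau_t\bar v_t.\tag{19}$$
For $t<m$, Cauchy–Schwarz gives $\sqrt k|o_t|\le2^{1/4}\sqrt{v_tv_{t+1}}$. As $\tau_t\le4\tau_{t+1}$, this implies
$$\sqrt k\,\tau_t|o_t|\le1.2(\tau_tv_t+\tau_{t+1}v_{t+1}).$$
Also $\sqrt k|o_m|\le1$, and $W_t\le\frac53W_{t-1}$ for $t\ge4$. Thus
$$\sqrt k\sum W_t\tau_to_t\le n^2+4\sum W_{t-1}\tau_t\bar v_t .$$
Combine this with (19), use $\bar v_t\ge k/n$, and sum by parts:
$$\sqrt k\sum_{t=s}^m\big(W_t\tau_to_t-W_{t-1}\tau_t\ell_t\big)\le n^2+16n^2\log11+\sum_{t=s+1}^m(t-1)\Big(16\phi_t-\frac{tk\tau_t}{2n}\Big).$$
With $X=tk\tau_t/(32n)$, the last bracket equals
$$16\big[\log(352n/t)+\log X-X\big]\le16\big[\log352-2+n/t\big].$$
Each summand is therefore at most $78n$, and the right side is at most $118n^2$. Together with (8) and (18), this proves (16). ∎

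A *run* is a maximal interval of betting steps in $[1,T]$. It may extend over several epochs.

**Property 5.** *For a run $[s,m]$, let $U=\sum_{t=s}^mt(\langle g_t,z_t-u\rangle+o_t)$. Then*
$$U\le\begin{cases}183(m+1)^{3/2},&m<T,\\92Q_T-\frac18B_{T-1}+\frac14B_{s-1},&s<m=T,\\T,&s=m=T.\end{cases}\tag{20}$$

*Proof.* The third case is immediate. For the others, consider one coordinate and put $h_t=b_t/15$. For $t<T$ the summand is
$$tg_t(z_{t+1}-u)+t(g_{t+1}-g_t)\delta_t .$$
We apply (10) with gradient $tg_t$, weight $h_t$ and $\zeta_t=t|g_t|-h_t|\delta_t|$, and split the negative term $h_t\delta_t^2/2$ into two halves.

For the first half, (9) and $t|g_t|\le b_t$ give
$$\Delta b_t\le\frac{t|g_t|(h_t|\delta_t|+\zeta_t)}{b_t}\le\frac{(h_t|\delta_t|+\zeta_t)|\delta_t|}{15}+\zeta_t\le\frac{64}{15}\cdot\frac{h_t\delta_t^2+\zeta_t}4 .$$
For the second half, $q_t\le3b_t$ gives $h_t/4\ge q_t/180$. Young's inequality and $|\delta_t|\le1$ then yield
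$$t(g_{t+1}-g_t)\delta_t-\frac{h_t\delta_t^2}4\le45\frac{q_{t+1}^2-q_t^2}{q_{t+1}}+\frac{q_{t+1}-q_t}{180}\le91(q_{t+1}-q_t).$$
The distance terms in (10), summed from $s$ to $m'$, total at most $h_{m'}/2$. So for $m'<T$, the part of $U$ up to $m'$ is at most
$$\tfrac1{30}B_{m'}-\tfrac{15}{64}(B_{m'}-B_{s-1})+91Q_{m'+1}.\tag{21}$$
This proves the first case.

In the second case, (10) at time $T-1$ gives $(T-1)g_{T-1}(z_T-u)\le b_{T-1}/30$. Hence $T\langle g_T,z_T-u\rangle\le B_{T-1}/15+Q_T$. Add (21) with $m'=T-1$, and use $\frac{15}{64}-\frac1{10}>\frac18$. ∎

**Theorem 6.** *Run PA-SGD with the choices (3)–(6), and assume (B1). There is an absolute constant $C$ such that, for every $T\ge1$ and every sequence of convex costs,*
$$R(T)\le CA\Big(\Gamma_T\sqrt{\log(eT/\Gamma_T^2)}+\log(eT)\Big),\tag{22}$$
*where the first term is zero if $\Gamma_T=0$. If (B2) also holds, then*
$$\mathbb Ef(\theta_T)-f(\theta^*)\le370A/\sqrt T.\tag{23}$$
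*If (B2) and (B3) hold, then*
$$\mathbb Ef(\theta_T)-f(\theta^*)\le C\Big(\frac{A+C_\theta^2\sum_iL_i}{T^2}+\frac{C_\theta\sum_i\sigma_i}{\sqrt T}\Big)+\frac{\gamma T}3.\tag{24}$$

*Proof.* Bound (22) follows from (13), (14) and (16). We next show that
$$J_T\le92Q_T+1.\tag{25}$$
This is clear for $T=1$, so let $T\ge2$.

In an epoch with a guarded stage, the betting stage ends with wealth at least $Z^*$. The gain in (14) then exceeds the cost in (16) by at least
$$\tfrac34Z^*-120n^2/\sqrt k=30n^2/\sqrt k\ge750n^{3/2}.$$
From (8), (13), (14) and (16) we therefore obtain
$$J_T\le\sum_{\rm runs}U+\tfrac18B_{T-1}+1-\sum_{\rm guarded\ stages}750n^{3/2}.$$
If there is no guarded stage, the only run is $[1,T]$, and (20) gives (25).

Otherwise, each run that ends at some $m<T$ is followed by its own guarded stage, for which $m+1\le n$. By (20), that stage pays for the run and retains at least $500n^{3/2}$. Let $n$ now belong to the last guarded stage. Apart from $92Q_T+1$, the amount still to be paid is at most:

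- $B_{T-1}/8$, if $T$ lies in that stage;
- $T+B_{T-1}/8$, if a run starts at $T$;
- $B_{s-1}/4$, if the final run is $[s,T]$ with $s<T$.

In these cases $T\le n$, $T-1\le n$ and $s-1\le n$, respectively. Each amount is thus at most $3n^{3/2}$, and (25) follows.

Return to the original units and take $u=\theta^*$. For $t\ge2$ let
$$D_t=f(\theta_{t-1})-f(\theta_t)-\nabla_t^\top(\theta_{t-1}-\theta_t)\ge0 .$$
With $F_t=f(\theta_t)-f(\theta^*)$, convexity gives
$$W_tF_t-W_{t-1}F_{t-1}\le\nabla_t^\top\big[t(\theta_t-\theta^*)+W_{t-1}(\theta_t-\theta_{t-1})\big]-W_{t-1}D_t .$$
The bracket is determined by the past, so $\nabla_t$ may be replaced by $g_t$ in expectation. Summing and using (25),
$$W_T\,\mathbb EF_T\le A+\mathbb E\Big[92AQ_T-\sum_{t=2}^TW_{t-1}D_t\Big].\tag{26}$$
Since $Q_T\le2T^{3/2}$, this proves (23).

Now assume (B3). Apply it at $x=\theta_{t-1}$, $p=\nabla_{t-1}$ and $y_i=x_i+(\nabla_{t,i}-\nabla_{t-1,i})/L_i$, and bound $f(y)$ from below by the tangent at $\theta_t$. This gives
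$$D_t\ge\sum_i\frac{(\nabla_{t,i}-\nabla_{t-1,i})^2}{2L_i}-\gamma .$$
Let $S_i^2=\sum_{t=2}^Tt^2(\nabla_{t,i}-\nabla_{t-1,i})^2$. Successive noise terms are uncorrelated, so the inequalities of Minkowski and Jensen give
$$\mathbb E[AQ_T]\le4C_\theta\sum_i\big(\mathbb ES_i+\sqrt2\,\sigma_iT^{3/2}\big).$$
Since $W_{t-1}\ge t^2/4$, the terms of (26) involving $S_i$ are at most
$$368C_\theta S_i-S_i^2/(8L_i)\le2\cdot368^2C_\theta^2L_i .$$
Finally $\sum_{t\le T}W_{t-1}=W_T(T-1)/3$. Division by $W_T$ gives (24). ∎

**Corollary 1.** *Under (B1), $R(T)\le CA\sqrt T$. Suppose also that (B2) and the variance bound in (B3) hold, and that $\|\nabla f(x)-\nabla f(y)\|_2\le H\|x-y\|_2^\nu$ for some $H>0$ and $\nu\in(0,1]$. With $D=\sqrt d\,C_\theta$,*
$$\mathbb Ef(\theta_T)-f(\theta^*)\le C\Big(\frac{HD^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{C_\theta\sum_i\sigma_i}{\sqrt T}+\frac A{T^2}\Big).$$

*Proof.* The first claim follows from $x\log(eT/x)\le T$ on $(0,T]$. For the second, $x^{1+\nu}\le\epsilon^{\nu-1}x^2+\epsilon^{1+\nu}$ for all $x\ge0$ and $\epsilon>0$. So (B3) holds with $L_i=2H\epsilon^{\nu-1}$ and $\gamma=H\epsilon^{1+\nu}$. Take $\epsilon=DT^{-3/2}$ in (24). ∎

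## 4 OPTIMALITY OF THE REGRET BOUND

Bound (22) exceeds the AdaGrad bound $O(A\Gamma_T)$ by a logarithmic factor and an additive term. We now show that any guarantee like (23) forces both. The proof is a change of measure, in the spirit of the regret trade-offs in [22, 23].

We allow every first order method, possibly randomized, whose iterates satisfy $\|\theta_t-\theta_1\|_\infty\le2C_\theta$. This condition holds for our method, and it follows from the bounded-iterate assumption of [1].

**Theorem 7.** *For every $C_0>0$ there is $c>0$ with the following property. Let $1\le V\le T$ and $d\ge128\log(8T)$. Suppose that a method satisfies $\mathbb Ef(\theta_t)-f(\theta^*)\le C_0A/\sqrt t$ for all $t\le T$, on all problems obeying (B1) and (B2). Then there is a fixed sequence of linear costs with $\|g_t\|_\infty\le C_g$ and $\Gamma_T^2\le V$ on which*
$$\mathbb ER(T)\ge cA\Big(\sqrt{V\log(eT/V)}+\log(eT)\Big).\tag{27}$$

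*Proof.* We use normalized units.

*Step 1: an unexplored direction.* Run the method on zero gradients, and draw $\omega\in\{-1,1\}^d$ uniformly and independently. By Hoeffding's inequality, the probability that $\langle\omega,\theta_t\rangle>\frac1{16}$ for some $t\le T$ is at most $Te^{-d/128}\le\frac18$. Fix an $\omega$ for which this probability, over the method's own randomness, is at most $\frac18$.

Write $s_t=\langle\omega,\theta_t\rangle\le\frac12$. All gradients below have the form $g_t=\xi_t\omega$ with $|\xi_t|\le1$, so that $\Gamma_T^2=\sum\xi_t^2$.

*Step 2: a general bound.* Let $m\le T/2$ be a positive integer and $0<\eta\le\frac12$. Let $\pi,\pi_0,\pi_1$ be laws on $[-1,1]$ with means $-\eta,0,\eta$, such that $\mathrm{KL}(\pi\|\pi_j)\le\kappa$ for $j=0,1$.

Under the law $\mathbb P$, the costs are $\xi_t\langle\omega,\theta\rangle$, with $\xi_t=0$ for $t\le T-m$ and the last $m$ values drawn independently from $\pi$. We claim that
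$$\eta\,e^{-8m\kappa}\sqrt T>2^{13}C_0\quad\Longrightarrow\quad\mathbb E_{\mathbb P}R(T)\ge\eta m/32.\tag{28}$$

The expected regret against $\omega/4$ is $\eta\sum_{t>T-m}(\frac14-\mathbb E_{\mathbb P}s_t)$. If it is below $\eta m/32$, some $t>T-m$ has $\mathbb E_{\mathbb P}s_t>\frac7{32}$, and hence $\mathbb P(s_t\ge\frac18)\ge\frac14$. By Step 1, the event
$$\mathcal E=\{s_t\ge\tfrac18,\ \text{ and }s_j\le\tfrac1{16}\text{ for all }j\le T-m\}$$
has $\mathbb P(\mathcal E)\ge\frac18$.

Now let $f(\theta)=\eta\max\{\langle\omega,\theta\rangle-\frac1{16},0\}$, which is minimized at $0$. Under the law $\mathbb Q$, the oracle returns exact subgradients up to time $T-m$, choosing $0$ at the kink. At later times $j$ it draws $\xi_j$ from $\pi_0$ if $s_j\le\frac1{16}$, and from $\pi_1$ otherwise. This problem obeys (B1) and (B2).

Let $\mathbb Q'$ be the same process with the first $T-m$ gradients set to zero. Then $\mathbb Q(\mathcal E)=\mathbb Q'(\mathcal E)$, and the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q')\le m\kappa$. By data processing,
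$$m\kappa\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q'(\mathcal E)}-\log2 .$$
So $\mathbb Q(\mathcal E)\ge2^{-8}e^{-8m\kappa}$, and
$$2^{-12}\eta\,e^{-8m\kappa}\le\mathbb E_{\mathbb Q}f(\theta_t)\le C_0\sqrt{2/T}.$$
This contradicts the hypothesis of (28), and the claim is proved.

*Step 3: choice of the laws.* Let $C_1$ be large enough in terms of $C_0$, and suppose first that $T/\lfloor V\rfloor\ge C_1$.

Take $m=\lfloor T^{1/4}\rfloor$ and $\eta=\log T/(128m)\le\frac14$. Let $\pi$ be the point mass at $-\eta$, and let $\pi_0,\pi_1$ be supported on $\{-\eta,1\}$. Both give the value $1$ probability at most $2\eta$, so we may take $\kappa=4\eta$. Then $\eta e^{-8m\kappa}\sqrt T\ge\log T/128$, and (28) gives expected regret at least $\log T/4096$. Here $\Gamma_T^2=m\eta^2\le1$. This proves (27) when $V\le\log T$.

If $V>\log T$, consider also $m=\lfloor V\rfloor$ and $\eta=\sqrt{\log(T/m)/(192m)}\le\frac12$, with all three laws supported on $\{-1,1\}$. Bounding KL by the chi-square divergence, which is at most $4\eta^2/(1-\eta^2)$, we may take $\kappa=6\eta^2$. Then
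$$\eta e^{-8m\kappa}\sqrt T=\sqrt{\log(T/m)/192}\;(T/m)^{1/4}>2^{13}C_0 .$$
So (28) gives expected regret at least $\frac1{32}\sqrt{m\log(T/m)/192}$, with $\Gamma_T^2=m\le V$. The larger of the two lower bounds proves (27).

Finally suppose that $T/\lfloor V\rfloor<C_1$. Use $m=\lfloor V\rfloor$ independent uniform signs, followed by zeros. By Khintchine's inequality, the expected regret is $\frac14\mathbb E|\sum\xi_t|\ge\frac14\sqrt{m/2}$. This gives (27), whose right side is at most a constant times $c\sqrt T\le c\sqrt{C_1m}$.

In every case the random sequence is independent of the method, so one of its realizations attains the bound. ∎

## 5 CONCLUSIONS

With a data-driven preconditioner and momentum, the PA-SGD recursion needs neither vanishing momentum nor an assumption on its trajectory. Its regret bound improves from $O(\sqrt T)$ to (1), and its last iterate converges at the accelerated rate. By Theorem 7, (1) is the exact order of data-dependent regret compatible with an optimal last iterate, over the whole range $1\le\Gamma_T^2\le T$.

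The upper bound concerns the specific rule (4)–(6), rather than every preconditioner admitted in [1]. It uses the values of $C_\theta$ and $C_g$, and its absolute constants are large. The lower bound uses logarithmic dimension and a noise level that varies with time. It does not cover fixed dimension or identically distributed costs.

## REFERENCES

1. A preconditioned accelerated stochastic gradient descent algorithm. The source paper.
2. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
3. H. B. McMahan, M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
4. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.
5. A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, V. Cevher. A new regret analysis for Adam-type algorithms. ICML, 2020.
6. N. Harvey, C. Liaw, Y. Plan, S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. COLT, 2019.
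7. X. Li, M. Liu, F. Orabona. On the last iterate convergence of momentum methods. arXiv:2102.07002.
8. G. Kornowski, O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.
9. M. Preobrazhenskaia, M. Sidorov, I. Preobrazhenskii, E. Gorbunov. Last iterate convergence of AdaGrad-Norm for convex non-smooth optimization. arXiv:2604.10728.
10. W. Ou, X. Wang. Revisiting AdaGrad in stochastic convex optimization: last iterates, high probability, and lower bounds. arXiv:2609.32729.
11. A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
12. A. Kavis, K. Levy, F. Bach, V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. NeurIPS, 2019.
13. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. ICML, 2020.
14. A. Rodomanov, X. Jiang, S. Stich. Universality of AdaGrad stepsizes for stochastic optimization. arXiv:2406.06398.
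15. Y. Cai, W. Zheng. Doubly optimal no-regret learning in monotone games. ICML, 2023.
16. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming, 2014.
17. G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.
18. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
19. F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.
20. B. O'Donoghue, E. Candès. Adaptive restart for accelerated gradient schemes. Foundations of Computational Mathematics, 2015.
21. M. Zamani, F. Glineur. Exact convergence rate of the last iterate in subgradient methods. SIAM Journal on Optimization, 2025.
22. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning, 2008.
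23. M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.
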